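\documentclass{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{The Learnability of Quantum Measurement Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng, Hsieh and Yeh proved that the outcome probabilities of two-outcome measurements on $\C^d$ have fat-shattering dimension $O(d/\epsilon^2)$, although such a measurement has $d^2$ parameters. We ask whether a linear bound also governs the change that a measurement makes to the state. The \emph{disturbance} is the trace distance between the input state and the outcome-averaged post-measurement state given by the L\"uders rule.

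Our main result is a negative answer. For every $0<\eta<1$ and all sufficiently large $M\le d$, the disturbance of $M$-outcome measurements on mixed states has fat-shattering dimension at least $dM^{1-\eta}$ at scale $(\log M)^{-5/\eta}$. Thus, with $d$ outcomes, any learner trained on exact disturbance values needs $\Omega(d^{2-\eta})$ examples to reach inverse polylogarithmic accuracy. The measurements are built from Reed--Muller codes. In contrast, if each label is an exact description of the whole output state, a maximum-entropy rule learns any channel on $\C^d$ to expected error $\epsilon$ from $O(d\log d/\epsilon^2)$ examples, whatever the output dimension. Fitting the data is not enough for this: with $d$ output qubits, the worst channel that fits the data exactly needs $\Theta(d^2/\epsilon)$ examples.
\end{abstract}

\maketitle

\section{Introduction}

\emph{Statistical learning theory} asks how many random examples determine the behaviour of an unknown function on further inputs from the same source. In \emph{quantum information processing} the answer can be far below the number of parameters. Aaronson \cite{Aar07} showed that, at fixed accuracy, $O(\log d)$ examples predict how a state on $\C^d$ responds to two-outcome measurements. Cheng, Hsieh and Yeh \cite{CHY} treated the dual problem, in which the measurement is unknown and the examples are states. They bounded the fat-shattering dimension of the functions $\rho\mapsto\Tr(E\rho)$, $0\preceq E\preceq\I$, by $O(d/\epsilon^2)$ and obtained learnability through uniform convergence. This is a quadratic saving over the $d^2$ probe states of measurement tomography.

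Later work has gone in several directions. Banchi, Pereira and Pirandola \cite{BPP} bounded the generalisation error of measurements used as classifiers, and Zambrano, Ramos-Calderer and Kueng \cite{ZRK} determined the cost of non-adaptive single-copy measurement tomography. Chung and Lin \cite{CL} and Fanizza, Quek and Rosati \cite{FQR} learned maps with quantum outputs from copies of the output states, with bounds in terms of the cardinality or covering number of the class. Online learning of channels was studied by Raza \emph{et al.}\ \cite{RCEK} and Bansal \emph{et al.}\ \cite{BGGSZ}. For general channels from $\C^d$ to $\C^{d'}$, and tests that may use entanglement, the regret bound of \cite{BGGSZ} becomes non-trivial after about $d^2\log(dd')$ rounds. Recently, post-measurement states were shown to help greatly in estimating properties of measurements \cite{LYCE} and in discriminating between them \cite{EQ}.

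A measurement produces an outcome, and it also disturbs the system. In this paper we keep the learning model of \cite{CHY} and study the disturbance, in order to locate the limits of the linear bound and of the method behind it.

\subsection{Contributions of this work}
We address two questions.

\medskip
\textbf{How many quantum states are needed to learn the disturbance of a measurement?}
Suppose each training state, possibly mixed, is labelled with the disturbance caused by an unknown $M$-outcome L\"uders measurement. For $0<\eta<1$ and sufficiently large $M\le d$, we prove that the fat-shattering dimension at scale $(\log M)^{-5/\eta}$ is at least $dM^{1-\eta}$ (Theorem \ref{theo:main} and Corollary \ref{coro:growth}). For $M=d$ this excludes every bound of the form $d^{2-\eta}\,\mathrm{poly}(1/\epsilon)$, both for uniform convergence and for arbitrary learners (Corollary \ref{coro:sample}). At fixed accuracy we obtain the weaker bound $\Omega_r(d(\log M)^r)$ at scale $1/(44r^2)$, for every positive integer $r$. Our measurements are sparse, and among equally sparse measurements the exponents of $d$ and $M$ are optimal (Proposition \ref{prop:sparse}). We know of no earlier superlinear lower bound for this problem.

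\medskip
\textbf{How many quantum states are needed to learn the post-measurement state?}
Suppose instead that each label is an exact description of the output state. Then $O(d\log d/\epsilon^2)$ examples give expected trace-distance error $\epsilon$, for every channel on $\C^d$ and every finite output dimension (Theorem \ref{theo:maxent}). Here the choice of algorithm matters. For channels with $d$ output qubits, empirical risk minimisation with the worst tie-breaking needs $\Theta(d^2/\epsilon)$ examples, even for a constant target (Theorem \ref{theo:erm}).

\medskip
The proofs borrow from the following areas.

\medskip
\textbf{Locally Decodable Codes.}
Bri\"et, Naor and Regev \cite{BNR} used locally decodable codes to find copies of $\ell_\infty^k$ in tensor products of Banach spaces. Bri\"et, Dvir and Gopi \cite{BDG} related such codes to the failure of uniform convergence for smooth functions on the cube. Our lower bound follows the same principle, with the classical decoding of Reed--Muller codes along lines \cite{Yek}.

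\medskip
\textbf{Matrix Norms in Data Streams.}
That the trace norm of a small block can detect a parity is known from the streaming lower bounds of Li and Woodruff \cite{LW}. Cycles are used to encode parities in \cite{VY,BCKLWY}. Those are communication lower bounds, and they do not by themselves provide a fixed shattered set. The new step here is a L\"uders measurement that stores $\Omega(d)$ independent codewords, every message bit of which is displayed by the disturbance of a fixed state.

\medskip
\textbf{Learning without Uniform Convergence.}
Gaps between good learners and bad empirical risk minimisers are known in stochastic convex optimisation \cite{SSSS,Fel}. Our learner combines entropy projections \cite{Csi,TRW}, which are close to the methods used for states in \cite{ACHKN}, with the leave-one-out bound on leverage scores from \cite{CLMMPS}.

\medskip
Section \ref{sec:background} recalls the complexity measures, and Section \ref{sec:framework} sets up the two problems. Section \ref{sec:disturbance} proves the lower bound. Section \ref{sec:algorithms} treats algorithms for post-measurement states, and Section \ref{sec:conclusions} concludes.

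\medskip
\noindent\emph{Notation.}
We write $\mathcal{Q}(\C^d)$ for the set of density operators on $\C^d$, $\I$ for the identity, and $\|\cdot\|_1$ for the sum of singular values. The trace distance is $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. A \emph{channel} is a completely positive trace-preserving linear map. The entropy $H(\rho)=-\Tr\rho\ln\rho$ and the relative entropy $D(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)$ use natural logarithms, while $\log$ is to base two. Inverses of positive semi-definite matrices are taken on their supports.

\section{Background of Statistical Learning Theory}\label{sec:background}

A learner receives $n$ labelled inputs drawn independently from an unknown distribution $\mu$. Given a loss function, the \emph{expected risk} $L(f)$ of a hypothesis $f$ is its mean loss under $\mu$, and the \emph{empirical risk} $\widehat L_n(f)$ is its mean loss on the training set. \emph{Uniform convergence} at accuracy $\epsilon$ means that $\sup_f|L(f)-\widehat L_n(f)|<\epsilon$ with high probability, for every $\mu$. The sample complexity in \cite{CHY} is the sample size at which this holds. We use the same complexity measures as that paper.

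\begin{defn}[Fat-Shattering Dimension \cite{KS}]
A class $\mathcal{F}$ of real functions \emph{$\epsilon$-shatters} the points $x_1,\dots,x_K$ if there are numbers $\alpha_1,\dots,\alpha_K$ such that, for each $s\in\{\pm1\}^K$, some $f\in\mathcal{F}$ satisfies $s_i(f(x_i)-\alpha_i)\ge\epsilon$ for all $i$. The largest such $K$ is $\fat_{\mathcal{F}}(\epsilon)$. It is non-increasing in $\epsilon$.
\end{defn}

\begin{defn}[Rademacher Complexity and Entropy Number]
With independent $x_t\sim\mu$ and independent uniform signs $\xi_t$, put
\[
\mathcal{R}_n(\mathcal{F})=\E\sup_{f\in\mathcal{F}}\frac1{\sqrt n}\Big|\sum_{t=1}^n\xi_tf(x_t)\Big|.
\]
Let $\mathcal{N}(\epsilon,\mathcal{F},L_2(\mu))$ be the least number of $L_2(\mu)$-balls of radius $\epsilon$ that cover $\mathcal{F}$. Its logarithm is the entropy number.
\end{defn}

For two-outcome probabilities, the fat-shattering dimension and the entropy number are $O(d/\epsilon^2)$, and the Rademacher complexity is $O(\sqrt d)$ \cite{CHY}.

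\section{The Framework for Learning Disturbance and Post-Measurement States}\label{sec:framework}

An $M$-outcome measurement on $\C^d$ is a family $\Pi=\{\Pi_j\}_{j=1}^M$ of positive semi-definite operators with sum $\I$. The \emph{L\"uders rule} associates with it the channels
\[
\Phi_\Pi(\rho)=\sum_{j=1}^M|j\rangle\langle j|\otimes\Pi_j^{1/2}\rho\,\Pi_j^{1/2},
\qquad
\Lambda_\Pi(\rho)=\sum_{j=1}^M\Pi_j^{1/2}\rho\,\Pi_j^{1/2}.
\]
The first keeps the outcome and the second discards it.

\begin{defn}[Disturbance]
The disturbance of $\rho\in\mathcal{Q}(\C^d)$ by $\Pi$ is $f_\Pi(\rho)=T(\Lambda_\Pi(\rho),\rho)$. The hypothesis set $\D(d,M)$ consists of the functions $f_\Pi$ of all $M$-outcome measurements on $\C^d$.
\end{defn}

An observer who prepares $\rho$ and later gets the system back can tell whether it was measured with success probability $(1+f_\Pi(\rho))/2$, for equal priors. The L\"uders rule makes this a function of $\Pi$ alone, so the unknown object is a measurement in the same sense as in \cite{CHY}.

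In the first problem the examples are $(\rho,f_\Pi(\rho))$ and the loss is the absolute error. In the second they are $(\rho,\Phi(\rho))$ for an unknown channel $\Phi$, such as $\Phi_\Pi$ or $\Lambda_\Pi$, and a hypothesis channel $\Psi$ has risk
\[
L(\Psi)=\E_{\rho\sim\mu}\,T(\Psi(\rho),\Phi(\rho)).
\]
As in the basic model of \cite{CHY}, inputs and labels are exact classical descriptions. This only strengthens the lower bounds. The upper bounds count training states, and not the uses of the device needed to estimate their labels.

\section{Learning the Disturbance}\label{sec:disturbance}

We first construct a large shattered set. We then derive the consequences for sample complexity and discuss the role of the code.

\subsection{The Fat-Shattering Dimension for Learning the Disturbance}

\begin{theo}[Fat-Shattering Dimension of the Disturbance]\label{theo:main}
Let $q\ge2$ be a power of two, and let $m\ge1$ be an integer with $4q^{m+1}\le\min\{d,M\}$. Then
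\[
\fat_{\D(d,M)}\Big(\frac1{11q^2}\Big)\ge\frac d8\binom{m+q-1}{m}.
\]
More precisely, there are $K\ge\frac d8\binom{m+q-1}{m}$ states $\rho_1,\dots,\rho_K$ and numbers $\alpha$ and $\gamma>1/(11q^2)$ with the following property. For each $s\in\{\pm1\}^K$ there is an $M$-outcome measurement $\Pi^s$ such that
\begin{equation}\label{eq:exact}
f_{\Pi^s}(\rho_l)=\alpha-\gamma s_l\qquad(l=1,\dots,K).
\end{equation}
The outcome distribution of $\Pi^s$ on $\rho_l$ depends on neither $s$ nor $l$.
\end{theo}

\begin{proof}
Put $N=q^{m+1}$ and $k=\binom{m+q-1}{m}$. The proof has four parts. We encode $k$ signs in a word of length $N$, so that each sign is the product of the word over any cycle of a certain permutation. We show that a trace distance detects these products. We then store $N$ unrelated words in one measurement on $\C^{4N}$, and finally take a direct sum.

\smallskip
(i) The Code. Let $J=\F_q\times\F_q^m$, an additive group of order $N$. We construct permutations $\pi_1,\dots,\pi_k$ of $J$ and a function $c:J\to\{\pm1\}$ with two properties.
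\begin{itemize}
\item[(C1)] Every cycle of every $\pi_i$ has length $q$, and $c(\pi_i(j))=-c(j)$ for all $j\in J$.
\item[(C2)] For each $s\in\{\pm1\}^k$ there is a word $x:J\to\{\pm1\}$ such that, for every $i$, the product of $x$ over each cycle of $\pi_i$ equals $s_i$.
\end{itemize}

The polynomials over $\F_q$ in $m$ variables of total degree at most $q-1$ form a space $V$ of dimension $k$. Their individual degrees are below $q$, so only the zero polynomial vanishes on all of $\F_q^m$. Hence there are points $z_1,\dots,z_k\in\F_q^m$ for which $g\mapsto(g(z_1),\dots,g(z_k))$ is a bijection from $V$ to $\F_q^k$. Enumerate $\F_q$ as $\{\lambda_t:t\in\mathbb{Z}/q\mathbb{Z}\}$, and set
\[
\pi_i(\lambda_t,w)=\big(\lambda_{t+1},\,w+(\lambda_{t+1}-\lambda_t)z_i\big),
\qquad c(\lambda_t,w)=(-1)^t.
\]
The cycles of $\pi_i$ are the lines $\{(\lambda,w+\lambda z_i):\lambda\in\F_q\}$, $w\in\F_q^m$. Since $q$ is even, $c$ is well defined and (C1) holds.

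Fix a non-trivial additive character $\chi:\F_q\to\{\pm1\}$. Given $s$, choose $g\in V$ with $\chi(g(z_i))=s_i$ for all $i$. Let $G(\lambda,w)$ be the homogeneous polynomial of degree $q-1$ with $G(1,w)=g(w)$, and put $x=\chi\circ G$. As a polynomial in $\lambda$, the expression $G(\lambda,w+\lambda z_i)$ has degree at most $q-1$, and its coefficient of $\lambda^{q-1}$ is $G(1,z_i)=g(z_i)$. In characteristic two, $\sum_{\lambda\in\F_q}\lambda^r$ equals $0$ for $0\le r\le q-2$ and equals $1$ for $r=q-1$. Therefore
\[
\sum_{\lambda\in\F_q}G(\lambda,w+\lambda z_i)=g(z_i).
\]
Applying $\chi$ gives (C2).

\smallskip
(ii) The Trace Distance. For a unitary $U$ on $\C^J$, define a state on $B=\C^2\otimes\C^J$ by
\[
\theta(U)=\frac1{2N}\begin{pmatrix}\I&U\\U^\dagger&\I\end{pmatrix}.
\]
Then $T(\theta(U),\theta(U'))=\|U-U'\|_1/(2N)$. Let $x$ encode $s$ as in (C2), let $X=\diag(x)$, and let $P_i|j\rangle=|\pi_i(j)\rangle$. We have $\|X-P_i\|_1=\|\I-XP_i\|_1$. On each of the $N/q$ cycles of $\pi_i$, the unitary $XP_i$ is a signed cyclic shift with characteristic polynomial $\zeta^q-s_i$. Consequently
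\begin{equation}\label{eq:cycle}
T(\theta(X),\theta(P_i))=\frac1q\sum_{\zeta^q=s_i}\frac{|1-\zeta|}{2}=:\beta(s_i).
\end{equation}
The two possible values are
\[
\beta(1)=\frac1q\sum_{r=0}^{q-1}\sin\frac{\pi r}{q}=\frac1q\cot\frac{\pi}{2q},
\qquad
\beta(-1)=\frac1q\sum_{r=0}^{q-1}\sin\frac{\pi(2r+1)}{2q}=\frac1q\csc\frac{\pi}{2q},
\]
so that
\begin{equation}\label{eq:gap}
\beta(-1)-\beta(1)=\frac1q\tan\frac{\pi}{4q}\ge\frac{\pi}{4q^2}.
\end{equation}

\smallskip
(iii) The Measurement. Let $A$ be a space with orthonormal basis $|u,a\rangle_A$, where $u\in\{\pm1\}$ and $a\in J$. In $B$ we use the orthonormal basis
\[
|u,j\rangle_B=\frac{|0\rangle+u|1\rangle}{\sqrt2}\otimes|j\rangle\qquad(u\in\{\pm1\},\ j\in J).
\]
On $A\oplus B\cong\C^{4N}$, fix the $Nk$ test states
\[
\rho_{a,i}=\tfrac12|1,a\rangle\langle1,a|_A\ \oplus\ \tfrac12\theta(P_i)\qquad(a\in J,\ 1\le i\le k).
\]
Now let arbitrary signs $s_{a,i}$ be given. For each $a$, let $x_a$ encode $(s_{a,1},\dots,s_{a,k})$, and put $X_a=\diag(x_a)$. For $b\in J$ and $v\in\{0,1\}$, define $W_{b,v}:A\to B$ by
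\[
W_{b,v}|u,a\rangle_A=c(a+b)^v\,\big|u\,x_a(a+b),\,a+b\big\rangle_B.
\]
This is a signed bijection between the two bases, so it is unitary. Hence
\[
R_{b,v}=\begin{pmatrix}0&W_{b,v}^\dagger\\W_{b,v}&0\end{pmatrix}
\]
is a Hermitian unitary on $A\oplus B$, and the $4N$ operators
\[
\Pi_{b,v,\pm}=\frac1{2N}\cdot\frac{\I\pm R_{b,v}}{2}
\]
form a measurement. It picks $(b,v)$ uniformly and measures $R_{b,v}$. The test states are block diagonal, so every outcome has probability $1/(4N)$ on each of them.

Since $(\I\pm R_{b,v})/2$ are projections, the L\"uders rule gives
\begin{equation}\label{eq:luders}
\Lambda_\Pi(\rho)-\rho=\frac12\Big(\frac1{2N}\sum_{b,v}R_{b,v}\,\rho\,R_{b,v}-\rho\Big).
\end{equation}
Conjugation by $R_{b,v}$ exchanges the two blocks of $\rho_{a,i}$, and we average them separately. As $b$ ranges over $J$, so does $j=a+b$. Thus
\[
\frac1{2N}\sum_{b,v}W_{b,v}|1,a\rangle\langle1,a|W_{b,v}^\dagger
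=\frac1N\sum_{j\in J}|x_a(j),j\rangle\langle x_a(j),j|_B=\theta(X_a).
\]
For the other block, write $W_{b,1}=CW_{b,0}$ with $C=\I\otimes\diag(c)$. By (C1) we have $C\theta(P_i)C=\theta(-P_i)$, and $\theta(P_i)+\theta(-P_i)=\I_B/N$. Thus
\[
\frac1{2N}\sum_{b,v}W_{b,v}^\dagger\,\theta(P_i)\,W_{b,v}=\frac{\I_A}{2N}.
\]
Substituting both averages in Eq.~\eqref{eq:luders} yields
\[
\Lambda_\Pi(\rho_{a,i})-\rho_{a,i}
=\frac14\Big(\frac{\I_A}{2N}-|1,a\rangle\langle1,a|\Big)\oplus\frac14\big(\theta(X_a)-\theta(P_i)\big).
\]
By Eq.~\eqref{eq:cycle},
\[
f_\Pi(\rho_{a,i})=\frac14\Big(1-\frac1{2N}+\beta(s_{a,i})\Big)=\alpha-\gamma s_{a,i},
\]
where $\alpha$ depends only on $q$ and $N$. By Eq.~\eqref{eq:gap},
\[
\gamma=\frac{\beta(-1)-\beta(1)}{8}\ge\frac{\pi}{32q^2}>\frac1{11q^2}.
\]

\smallskip
(iv) The Direct Sum. Split $\C^d$ into $\lfloor d/(4N)\rfloor$ copies of $\C^{4N}$ and a remainder, and give each copy its own signs. The effect with index $(b,v,\pm)$ is the direct sum of the corresponding effects on the copies and of $\I/(4N)$ on the remainder. Add $M-4N$ zero effects. All square roots are block diagonal, so part (iii) applies to the test states of each copy. Their total number is $K=\lfloor d/(4N)\rfloor Nk\ge dk/8$.
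\end{proof}

The parameter $q$ trades accuracy against the size of the shattered set.

\begin{coro}[Growth with the Number of Outcomes]\label{coro:growth}
\hfill
\begin{itemize}
\item[(i)] For every $0<\eta<1$ there is $M_0$ such that, whenever $M_0\le M\le d$,
\[
\fat_{\D(d,M)}\big((\log M)^{-5/\eta}\big)\ge dM^{1-\eta}.
\]
\item[(ii)] For every integer $r\ge1$ there are $c_r>0$ and $M_0$ such that, whenever $M_0\le M\le d$,
\[
\fat_{\D(d,M)}\Big(\frac1{44r^2}\Big)\ge c_r\,d\,(\log M)^r.
\]
\end{itemize}
In both cases the shattering has the form \eqref{eq:exact}, with $\gamma$ larger than the stated scale.
\end{coro}

\begin{proof}
Given $q$, take the largest $m$ with $4q^{m+1}\le M$. Then $q^m>M/(4q^2)$. For both choices of $q$ below, $m\ge1$ once $M$ is large.

(i) Let $q$ be the power of two with $(\log M)^{2/\eta}\le q<2(\log M)^{2/\eta}$. Then $m\le\log M\le q^{\eta/2}$, so for large $M$,
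\[
\binom{m+q-1}{m}\ge\Big(\frac qm\Big)^m\ge q^{m(1-\eta/2)}\ge\Big(\frac{M}{4q^2}\Big)^{1-\eta/2}\ge8M^{1-\eta}.
\]
Also $11q^2\le44(\log M)^{4/\eta}\le(\log M)^{5/\eta}$ for large $M$.

(ii) Let $q$ be the power of two with $r+1\le q\le2r$. Then $11q^2\le44r^2$, and $m$ is of order $\log M$ for fixed $r$. The claim follows from $\binom{m+q-1}{m}\ge\binom{m+r}{r}\ge m^r/r!$.
\end{proof}

In the fixed basis used above, every operator $\Pi_j^{1/2}$ has at most two non-zero entries in each row. Call a measurement with this property \emph{sparse}. For sparse measurements, the exponents in Corollary \ref{coro:growth}(i) cannot be raised above one.

\begin{prop}\label{prop:sparse}
For $d\ge2$ and $0<\epsilon<1$, the disturbance functions of sparse $M$-outcome measurements on $\C^d$ have fat-shattering dimension $O(dM\log(dM/\epsilon))$ at scale $\epsilon$.
\end{prop}

\begin{proof}
Put $\delta=\epsilon/(3M)$. Record the positions of the non-zero entries of all $\Pi_j^{1/2}$, together with their real and imaginary parts rounded down to multiples of $\delta$. There are at most $\big((d+1)^2(2/\delta+2)^4\big)^{dM}$ records. If $\Pi$ and $\Pi'$ have the same record, then corresponding square roots differ by a Hermitian matrix with absolute row sums at most $3\delta$, hence with operator norm at most $3\delta$. The square roots are contractions, so $\|\Lambda_\Pi(\rho)-\Lambda_{\Pi'}(\rho)\|_1\le6M\delta$ for every state $\rho$. Thus $|f_\Pi-f_{\Pi'}|\le\epsilon$ everywhere. Functions that realise different sign patterns on an $\epsilon$-shattered set differ by at least $2\epsilon$ somewhere, so they have different records. Taking logarithms completes the proof.
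\end{proof}

\subsection{The Sample Complexity, Rademacher Complexity and Entropy Number}

A large fat-shattering dimension does not always obstruct learning from exact labels, because one real number can reveal the whole target. Eq.~\eqref{eq:exact} excludes this, since each label carries a single bit.

\begin{coro}[Sample Complexity for Learning the Disturbance]\label{coro:sample}
In the setting of Theorem \ref{theo:main}, let $\mu$ be uniform on $\rho_1,\dots,\rho_K$, and let $1\le n\le K/2$.
\begin{itemize}
\item[(i)] For every learner given $n$ examples, there is a target $\Pi^s$ on which its mean absolute error is at least $\gamma/4$ with probability at least $1/7$. This holds even if it knows $\mu$, receives the outcome distributions too, and may output any function.
\item[(ii)] Consider the hypotheses $\Lambda_\Pi$, for $M$-outcome $\Pi$, with trace-distance loss and the identity channel as target. Every training set of size $n$ admits a $\Pi$ with $L(\Lambda_\Pi)-\widehat L_n(\Lambda_\Pi)\ge\gamma$.
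\item[(iii)] $\mathcal{R}_K(\D(d,M))\ge\gamma\sqrt K/e$, and $\ln\mathcal{N}(\gamma/2,\D(d,M),L_2(\mu))\ge K/8$.
\end{itemize}
\end{coro}

\begin{proof}
(i) Draw $s$ uniformly. Clip the predictions to $[\alpha-\gamma,\alpha+\gamma]$, which can only decrease the error, and let $Z\le2\gamma$ be the resulting mean absolute error. At least half of the states are unseen. Given the data, their labels are equally likely to be $\alpha+\gamma$ or $\alpha-\gamma$. Hence $\E Z\ge\gamma/2$, which forces $\Pr\{Z\ge\gamma/4\}\ge1/7$. The same inequality then holds for some fixed $s$.

(ii) The loss of $\Lambda_\Pi$ on the example $(\rho,\rho)$ is $f_\Pi(\rho)$. Take $s_l=1$ on the states that were seen and $s_l=-1$ on the others. The empirical risk is $\alpha-\gamma$ and the expected risk is at least $\alpha$.

(iii) Let $l_1,\dots,l_K$ be the sampled indices. Optimising over $s$ gives
\[
\sqrt K\,\mathcal{R}_K\ge\gamma\sum_{l=1}^K\E\Big|\sum_{t:\,l_t=l}\xi_t\Big|.
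\]
Each index is sampled exactly once with probability $(1-1/K)^{K-1}\ge1/e$, which proves the first bound. If $f_{\Pi^s}$ and $f_{\Pi^{s'}}$ lie in one ball of radius $\gamma/2$, then $s$ and $s'$ differ in at most $K/4$ places. By Hoeffding's inequality, a ball therefore contains at most $2^Ke^{-K/8}$ of these $2^K$ functions.
\end{proof}

For $M=d$, Corollaries \ref{coro:growth} and \ref{coro:sample} show that $\Omega(d^{2-\eta})$ examples are necessary at accuracy $\frac14(\log d)^{-5/\eta}$. The Rademacher complexity can be as large as $d^{1-o(1)}$, against $O(\sqrt d)$ for two-outcome probabilities.

\subsection{The Relationship to Locally Decodable Codes}\label{sec:ldc}

Property (C2) says that $s_i$ can be recovered by reading the $q$ symbols on a random cycle of $\pi_i$. Every position is equally likely to be read, so the encoding is a $q$-query locally decodable code \cite{Yek}. Parts (ii)--(iv) of the proof work for any encoding with properties (C1) and (C2), after identifying its positions with a group. The number of queries sets the scale, and the message length sets the gain over $d$. To obtain a polynomial gain at constant accuracy by this route, one would need constant-query locally decodable codes of polynomial length. We know of no such codes.

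\section{The Algorithms for Learning Post-Measurement States}\label{sec:algorithms}

Corollary \ref{coro:sample}(ii) shows that uniform convergence cannot give a bound $d\cdot\mathrm{poly}(\log d,1/\epsilon)$ for learning post-measurement states. Such a bound nevertheless holds for a particular algorithm.

\subsection{The Maximum-Entropy Learner}

Let $\Phi$ be a channel from $\C^d$ to $\C^{d'}$. Split $2n$ training states into two batches $\sigma_1,\dots,\sigma_n$ and $\rho_1,\dots,\rho_n$. From the first batch form
\[
\tau=\frac1n\sum_{t=1}^n\sigma_t,\qquad
|\varphi\rangle=\sum_{a=1}^d|a\rangle\otimes\tau^{1/2}|a\rangle,\qquad
\omega_\Psi=(\mathrm{id}\otimes\Psi)(|\varphi\rangle\langle\varphi|).
\]
By linearity, its labels determine $\Phi(\tau)$. For $0\le t\le n$, let $\mathcal{C}_t$ be the set of channels from $\C^d$ to $\C^{d'}$ that agree with $\Phi$ on $\tau,\rho_1,\dots,\rho_t$. This set is convex and compact, and it contains $\Phi$. Let $\Psi_t$ maximise $H(\omega_\Psi)$ over $\mathcal{C}_t$, with ties broken by the least Hilbert--Schmidt norm of the Choi matrix. The learner outputs the channel
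\[
\widehat\Psi=\frac1n\sum_{t=0}^{n-1}\Psi_t.
\]

\begin{theo}[Learning a Channel from Its Output States]\label{theo:maxent}
For all finite $d,d'$, every channel $\Phi$ from $\C^d$ to $\C^{d'}$, and every distribution $\mu$ on $\mathcal{Q}(\C^d)$,
\[
\E\,L(\widehat\Psi)\le\sqrt{\frac{2d\ln d}{n}}+\frac{2d}{n}.
\]
\end{theo}

\begin{proof}
We show that the maximal entropy can fall by at most $2\ln d$ in total, and that prediction errors force it to fall. We use the following standard facts \cite{Wat}. The relative entropy is lower semicontinuous and does not increase under channels. Pinsker's inequality states that $D(\rho\|\sigma)\ge2T(\rho,\sigma)^2$. Subadditivity and the Araki--Lieb inequality state that $|H(\omega_{12})-H(\omega_2)|\le H(\omega_1)$ for a bipartite state and its marginals.

\smallskip
(i) The Entropy Budget. Put $h_t=H(\omega_{\Psi_t})$ and $\Delta_t=h_{t-1}-h_t\ge0$. For $\Psi\in\mathcal{C}_0$, the marginals of $\omega_\Psi$ are the transpose $\tau^{\mathsf T}$ and $\Phi(\tau)$. So every $h_t$ lies within $\ln d$ of $H(\Phi(\tau))$, and
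\begin{equation}\label{eq:budget}
\sum_{t=1}^n\Delta_t\le2\ln d.
\end{equation}
Fix $t$. For $0<\lambda<1$, let $\omega^\lambda=(1-\lambda)\omega_{\Psi_{t-1}}+\lambda\omega_{\Psi_t}$. This state comes from a channel in $\mathcal{C}_{t-1}$, so
\[
h_{t-1}\ge H(\omega^\lambda)
=(1-\lambda)\big(h_{t-1}+D(\omega_{\Psi_{t-1}}\|\omega^\lambda)\big)+\lambda\big(h_t+D(\omega_{\Psi_t}\|\omega^\lambda)\big).
\]
It follows that $D(\omega_{\Psi_t}\|\omega^\lambda)\le\Delta_t$. Letting $\lambda\to0$ gives
\begin{equation}\label{eq:pyth}
D(\omega_{\Psi_t}\|\omega_{\Psi_{t-1}})\le\Delta_t.
\end{equation}

\smallskip
(ii) The Cost of an Error. Let $e_t=T(\Psi_{t-1}(\rho_t),\Phi(\rho_t))$. Suppose $p\rho_t\preceq\tau$ for some $p>0$. Then $E=p\,\tau^{-1/2}\rho_t\tau^{-1/2}$ satisfies $0\preceq E\preceq\I$ and $\tau^{1/2}E\tau^{1/2}=p\rho_t$. Measuring $\{E^{\mathsf T},\I-E^{\mathsf T}\}$ on the first tensor factor maps each $\omega_\Psi$ to $p\Psi(\rho_t)\oplus\Psi(\tau-p\rho_t)$. The second blocks have the same trace for all channels $\Psi$, so their contribution to a relative entropy is non-negative. Since $\Psi_t(\rho_t)=\Phi(\rho_t)$, Eq.~\eqref{eq:pyth} and Pinsker's inequality yield
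\begin{equation}\label{eq:cost}
\Delta_t\ge p\,D\big(\Phi(\rho_t)\,\|\,\Psi_{t-1}(\rho_t)\big)\ge2p\,e_t^2.
\end{equation}

\smallskip
(iii) The Weight of a Fresh State. Let $S=n\tau+\rho_t$ and $\ell_t=\Tr(S^{-1}\rho_t)>0$. The $n+1$ numbers $\Tr(S^{-1}\sigma_1),\dots,\Tr(S^{-1}\sigma_n),\ell_t$ are identically distributed, and their sum is the rank of $S$. Hence $\E\ell_t\le d/(n+1)$.

The operator norm of $S^{-1/2}\rho_tS^{-1/2}$ is at most its trace, so $\rho_t\preceq\ell_t(n\tau+\rho_t)$. If $\ell_t\le1/2$, then $\rho_t\preceq2n\ell_t\tau$, and Eq.~\eqref{eq:cost} gives $e_t^2\le n\ell_t\Delta_t$. If $\ell_t>1/2$, then $e_t\le1<2\ell_t$. In both cases $e_t\le\sqrt{n\ell_t\Delta_t}+2\ell_t$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:budget},
\[
\sum_{t=1}^ne_t\le\Big(2n\ln d\sum_{t=1}^n\ell_t\Big)^{1/2}+2\sum_{t=1}^n\ell_t.
\]
Since $\E\sum_t\ell_t\le d$, Jensen's inequality gives $\E\sum_te_t\le\sqrt{2nd\ln d}+2d$. Finally, $\Psi_{t-1}$ is independent of $\rho_t$, so $\E e_t=\E L(\Psi_{t-1})$. The theorem follows from the convexity of $L$.
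\end{proof}

Taking $\Phi=\Phi_\Pi$, we predict the outcome and the post-measurement state jointly from $O(d\log d/\epsilon^2)$ examples. The hypothesis is a channel and need not have L\"uders form. Discarding the outcome and using the triangle inequality, we also predict $f_\Pi$ to the same accuracy. The lower bound of Section \ref{sec:disturbance} is therefore a cost of training on the disturbance values alone. At constant accuracy the theorem is optimal up to the factor $\log d$, because a two-outcome measurement can assign arbitrary bits to $d$ orthogonal states \cite{CHY}.

\subsection{Empirical Risk Minimisation}

Call a channel \emph{consistent} if it reproduces every training label exactly. The consistent channels are precisely the empirical risk minimisers. For two-outcome probabilities, uniform convergence makes all of them accurate after $O(d/\epsilon^2)$ examples. This fails for large quantum outputs.

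\begin{theo}[The Worst Consistent Channel]\label{theo:erm}
Let $d\ge2$, and let $L_n^*$ be the largest risk of a consistent channel from $\C^d$ to $\C^{d'}$ after $n$ examples. For all $d'$, $\Phi$ and $\mu$, we have $\E L_n^*\le d^2/(n+1)$. For $d'=2^d$, the constant target $\Phi(\rho)=2^{-d}\I$, and every $n\ge1$, there is a distribution on pure states with
\[
\E L_n^*\ge\frac14\min\Big\{1,\frac{d(d-1)}{4n}\Big\}.
\]
\end{theo}

\begin{proof}
(i) Upper Bound. A consistent channel agrees with $\Phi$ on the linear span of the training states. Among any $n+1$ Hermitian $d\times d$ matrices, at most $d^2$ lie outside the span of the others. By symmetry, a fresh state lies outside the span of the training states with probability at most $d^2/(n+1)$.

\smallskip
(ii) Lower Bound. We use the standard realisation of a graph by Pauli operators. Given bits $s_{ab}\in\{0,1\}$ for $1\le b<a\le d$, define on $d$ qubits
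\[
G_a=\mathsf{X}_a\prod_{b<a}\mathsf{Z}_b^{s_{ab}}.
\]
These are Hermitian unitaries with $\Tr(G_aG_b)=2^d\delta_{ab}$. For $b<a$, the operators $G_a$ and $G_b$ commute if $s_{ab}=0$ and anticommute if $s_{ab}=1$. The map
\[
\Psi_s(\rho)=2^{-d}\sum_{a,b=1}^d\langle a|\rho|b\rangle\,G_aG_b
\]
preserves the trace. Its Choi matrix $2^{-d}[G_aG_b^\dagger]_{a,b}$ is positive semi-definite, so it is a channel. Let $\psi_{ab}$ be the pure state with vector $(|a\rangle+\mathrm{i}|b\rangle)/\sqrt2$. Then
\[
\Psi_s(|1\rangle\langle1|)=2^{-d}\I,\qquad
\Psi_s(\psi_{ab})=2^{-d}\Big(\I-\frac{\mathrm{i}}2(G_aG_b-G_bG_a)\Big)=2^{-d}(\I-\mathrm{i}s_{ab}G_aG_b).
\]
Since $G_aG_b$ is unitary, $T(\Psi_s(\psi_{ab}),\Phi(\psi_{ab}))=s_{ab}/2$.

Put $\kappa=d(d-1)/2$ and $p=\min\{1,\kappa/(2n)\}$. Let $\mu$ give mass $p/\kappa$ to each $\psi_{ab}$ with $b<a$, and mass $1-p$ to $|1\rangle\langle1|$. Given the training set, take $s_{ab}=1$ exactly when $\psi_{ab}$ was not seen. Then $\Psi_s$ is consistent, and
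\[
\E L(\Psi_s)=\frac p2\Big(1-\frac p\kappa\Big)^n\ge\frac p2\Big(1-\frac{np}\kappa\Big)\ge\frac p4.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusions}

\begin{table}[h]\centering
\caption{Numbers of training states, with exact labels.}\label{table:summary}
\begin{tabular}{lll}
\toprule
Label and learner & Training states & Range\\
\midrule
Outcome probability \cite{CHY} & $O(d/\epsilon^2)$ & two outcomes\\
Disturbance, any learner & $\Omega(dM^{1-\eta})$ & $M_0(\eta)\le M\le d$, $\epsilon\le\frac14(\log M)^{-5/\eta}$\\
Output state, maximum entropy & $O(d\log d/\epsilon^2)$ & any finite output dimension\\
Output state, worst consistent channel & $\Theta(d^2/\epsilon)$ & output dimension $2^d$, $\epsilon<1/4$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{table:summary} collects the results. The linear bound of \cite{CHY} does not extend to the disturbance: with $d$ outcomes and inverse polylogarithmic accuracy, the cost is at least nearly quadratic. Up to a logarithm, it does extend to learning from complete post-measurement states, but uniform convergence cannot prove this.

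Several questions remain open. We have not obtained a polynomial gain at constant accuracy, for the reason given in Section \ref{sec:ldc}. Our construction gives no superlinear bound for a fixed number of outcomes, and it is matched by an upper bound only among sparse measurements. Finally, we do not know whether the logarithm in Theorem \ref{theo:maxent} is necessary, or whether the lower bound in Theorem \ref{theo:erm} holds with output dimension polynomial in $d$.

\end{document}
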